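# The selection capacity of multi-group sparse discriminant analysis in the $s\gg N$ setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how many relevant variables the multi-group sparse discriminant analysis estimator of Gaynanova, Booth and Wells can identify from $N$ normal observations in $G$ groups. Existing guarantees need the number $s$ of relevant variables to be small compared with $N$. First, we construct group means for which the estimator recovers the support exactly even though $s\gg N$, provided that $G$ grows fast enough. Secondly, we prove lower bounds that hold for all bounded means and every non-random tuning parameter. Suppose that the within-group covariance is the identity, the between-group variance of each feature is bounded, the dimension is polynomial in $s$, $s/N\to\infty$, and $N/G$ exceeds a constant. Then the largest $s$ for which the expected number of selection errors can tend to zero is of order
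$$\min\left\{\frac{NG}{\log N},\ \frac{N^{3/2}}{\sqrt{\log N}}\right\}.$$
The second term also limits the probability of exact selection, for any number of groups and any well-conditioned covariance. Thus, for favorable means and enough groups, the original requirement $N\gg s^2\log(ps)$ can be weakened to $N^3\gtrsim s^2\log s$, and for bounded means it cannot be weakened further.

## 1 Introduction

Many classification problems have both a large number of features and a large number of groups. Sparse versions of Linear Discriminant Analysis address them by estimating $G-1$ canonical vectors that share a support of $s$ out of $p$ features. This support is often reported as a finding in its own right, so it matters how large $s$ can be for a given sample size $N$.

For two groups, Mai et al. (2012) prove selection consistency of an $\ell_1$-penalized estimator when $s^2\log(ps)/N\to0$. Kolar and Liu (2015) reduce the sample size to essentially $s\log p$. Gaynanova et al. (2016) introduce a convex extension to $G$ groups, called MGSDA, and prove its selection consistency when $G=O(1)$ and $s^2\log(ps)/N\to0$. They ask whether this rate can be improved. The best available answer is that of Gaynanova and Kolar (2015), whose sufficient sample size is of order $(G-1)s\log((p-s)\log N)$. All of these results also assume irrepresentability and a minimal signal strength. Gaynanova (2020) and Bing et al. (2024) allow $G$ to grow, but they study estimation and prediction. In each case $s$ is smaller than $N$.

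Work on regression suggests that more groups could help. Obozinski et al. (2011) show that the group lasso with $K$ responses can have a threshold as low as $2(s/K)\log(p-s)$. However, they assume $s<N/2$. Supports larger than the number of measurements have been recovered by other procedures, which estimate second moments (Pal and Vaidyanathan, 2015; Ramesh et al., 2019). We know of no exact selection result for MGSDA with $s>N$. The usual proofs invert the sample covariance matrix on the support, and that matrix is then singular.

Our objective is to find the limit of the estimator itself, for normal data and a non-random tuning parameter. We provide:

(a) an example in which MGSDA selects exactly the right variables for $s$ from a constant multiple of $N$ up to order $\min\{NG/\log N,\ N^{3/2}/\sqrt{\log N}\}$;

(b) a proof that the probability of exact selection tends to zero when $s\gg N^{3/2}/\sqrt{\log N}$, for all bounded means and well-conditioned covariances;

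(c) a proof that, for bounded means, identity covariance and $s\gg N$, the expected number of missed variables diverges once $s$ exceeds a constant multiple of $NG/\log N$.

The result in (a) concerns means whose contrasts have equal lengths and random directions. It is not a uniform guarantee. The bounds in (b) and (c) hold at each parameter value in their range, so no further assumption on the means can remove them.

Section 2 describes the estimator and gives a leave-one-variable-out inequality. Section 3 states the main results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The largest $\ell_1$ norm of a row is $\|\cdot\|_\infty$. For positive definite $M$, put $\|T\|_M^2=\operatorname{Tr}(T^tMT)$. By the Cauchy–Schwarz inequality,
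$$\|T^tx\|_2^2\le (x^tM^{-1}x)\,\|T\|_M^2.\tag{1}$$
The positive constants $c$ and $C$ may change between lines. They are absolute unless stated otherwise.

### 2.2 Estimation problem

We observe independent vectors $X_1,\dots,X_N\in\mathbb R^p$, of which $n_g$ have law $\mathcal N(\mu_g,\Sigma_W)$. The group sizes are fixed, $\Sigma_W$ is nonsingular, and $N>G\ge2$. Put $K=G-1$ and $n=N-G$. Let $W$ be the pooled within-group sample covariance matrix, and let $D$ be the $p\times K$ matrix with columns
$$D_r=\frac{\sqrt{n_{r+1}}\sum_{g\le r}n_g(\bar X_g-\bar X_{r+1})}{\sqrt{N\sum_{g\le r}n_g\sum_{g\le r+1}n_g}}.$$
Put $\Delta=\mathbb ED$, and denote the rows of $D$ and $\Delta$ by $d_j$ and $\delta_j$. Then $\|\delta_j\|_2^2$ is the between-group variance of feature $j$. We set $\delta=\max_j\|\delta_j\|_2$.

The support $A$ is the set of nonzero rows of $\Sigma_W^{-1}\Delta$, and $s=|A|$. For $\lambda>0$, the MGSDA estimator is
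$$\hat V=\arg\min_{V\in\mathbb R^{p\times K}}\ \frac12\operatorname{Tr}(V^tWV)+\frac12\|D^tV-I\|_F^2+\lambda\sum_{j=1}^p\|v_j\|_2,\tag{2}$$
and $\hat A$ is the set of its nonzero rows. Throughout, $\lambda$ may depend on the true parameters but not on the data.

The columns of $\sqrt N D$ are orthonormal contrasts of the observations. Adding $n$ orthonormal within-group contrasts, divided by $\sqrt n$, gives vectors $z_j\in\mathbb R^n$ with $W_{jk}=z_j^tz_k$. We represent feature $j$ by
$$x_j=\begin{pmatrix}d_j\\ z_j\end{pmatrix}=\Lambda(\nu_j+\xi_j),\qquad \nu_j=\sqrt N\begin{pmatrix}\delta_j\\0\end{pmatrix},\qquad \Lambda=\operatorname{diag}(N^{-1/2}I_K,\ n^{-1/2}I_n).\tag{3}$$
The $\xi_j$ are jointly normal and centered, with $\operatorname{Cov}(\xi_j,\xi_k)=(\Sigma_W)_{jk}I_{N-1}$. With $E=(I_K,0)^t$, the smooth part of (2) equals $\frac12\|E-\sum_jx_jv_j^t\|_F^2$.

### 2.3 Feature weights and the effect of one variable

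For weights $\omega\in[0,\infty)^p$, define
$$M=I+\sum_j\omega_jx_jx_j^t,\qquad \Theta=\lambda^{-1}M^{-1}E,\qquad u_j=\Theta^tx_j,\qquad F_j=\|u_j\|_2^2-1.\tag{4}$$

**Proposition 1.** *A matrix $V$ solves (2) if and only if $v_j=\lambda\omega_ju_j$ for weights that satisfy*
$$F_j\le0\quad\text{and}\quad\omega_jF_j=0\quad\text{for all }j.\tag{5}$$
*All such weights give the same $\Theta$.*

**Proposition 2.** *For each $\lambda>0$, with probability one the solution of (2) is unique and $|\hat A|\le(G-1)(N-G/2)$.*

For two groups this is the familiar limit of $N-1$ variables. For many groups it leaves room for supports much larger than $N$. The next result shows that most variables in such a support enter with a very small margin.

**Proposition 3.** *Let $\omega$ satisfy (5), and put $\ell_j=\omega_jx_j^tM^{-1}x_j$. Let $\Theta^{(j)}$ be the matrix $\Theta$ of the problem without feature $j$. If $\|\Theta^{(j)t}x_j\|_2<1$, then $j\notin\hat A$. Moreover, $\ell_j<1$, $\sum_j\ell_j\le N$, and*
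$$\|\Theta^{(j)t}x_j\|_2\le\frac{1+\ell_j}{1-\ell_j},\qquad \|\Theta^{(j)}-\Theta\|_M^2\le\frac{4\omega_j\ell_j}{(1-\ell_j)^2}.$$

### 2.4 Connection with optimal design and ellipsoid fitting

Proposition 1 is a form of the equivalence between the group lasso and Bayesian $A$-optimal design (Sagnol and Pauwels, 2018). The count in Proposition 2 is the classical bound on the support of an optimal design (Pukelsheim, 1993, Chapter 8). We include short proofs for completeness.

By (5), exact selection places all $s$ relevant features on the quadric $\|\Theta^tx\|_2=1$. In ellipsoid fitting, one may choose any quadric of this type, with unrestricted rank, and a quadratic number of Gaussian points can be fitted (Bandeira et al., 2023). Here the rank is $K$ and the quadric is determined by (2). Our use of leave-one-out fits is similar in spirit to the analysis of support vector proliferation by Hsu et al. (2021).

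## 3 Theory

We begin with the example. Fix $\kappa\in[0,1)$ and a set $A$ of size $s$, and assume the following.

**(E)** The within-group covariance on $A$ is $I_s$. The other features are $X_{iA^c}=RX_{iA}+\zeta_i$, where $\|R\|_\infty\le\kappa$. The $\zeta_i$ are i.i.d. centered normal vectors, independent of the features in $A$, with nonsingular covariance and variances at most one.

Under (E), $\Sigma_W^{-1}\Delta$ agrees with $\Delta$ on $A$ and vanishes elsewhere. The irrepresentability constant of Gaynanova et al. (2016) equals $\|R\|_\infty$. The case $\Sigma_W=I$ is included.

**Theorem 1.** *There are constants $C_0,C,c$, depending only on $\kappa$, with the following property. Assume (E), $N\ge C_0G$, $s\ge C_0N$ and $\delta_0\ge1$. Then, for a non-random $\lambda$ of order $G/(N\delta_0)$:*

1. *If the $\delta_j$, $j\in A$, are independent and uniform on the sphere of radius $\delta_0$ in $\mathbb R^K$, then*
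$$P(\hat A\ne A)\le Cs\exp\left\{-c\min\left(\frac{NG}{s},\frac{N^3\delta_0^2}{s^2}\right)\right\}+p\,e^{-cG}.$$

2. *If they are independent $\mathcal N(0,\delta_0^2I_K/K)$, then*
$$P(\hat A\neq A)\le Cs\exp\left(-c\,\frac{N^2G}{s^2}\right)+p\,e^{-cG}.$$

*The probabilities are over the means and the data. In particular, the bound in part 1 holds for some fixed means with $\delta=\delta_0$.*

For equal group sizes, part 2 is the random-effects model with independent normal means $\mu_{gj}$. It permits $s$ of order $N\sqrt{G/\log N}$, so recovery beyond the sample size does not require specially arranged means. Ramesh et al. (2019) obtain the same scaling for a different estimator, in a regression model with an independent design for each response.

The two exponents in part 1 have an informal explanation. By Proposition 3, a typical variable has a margin of order at most $N/s$. Within-group sample correlations perturb this margin by about $\sqrt{N/(sG)}$, and errors in the sample means perturb it by about $1/(\delta_0\sqrt N)$. The exponents are the squared ratios of the margin to these perturbations. The next two theorems show that no choice of bounded means avoids either effect.

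**Theorem 2.** *Let $s\ge2$, let $\gamma$ be the smallest eigenvalue of $(\Sigma_W)_{AA}$, and put*
$$\tau=\gamma^{-1}\max_{j\in A}\left\{(\Sigma_W)_{jj}+\|\delta_j\|_2^2\right\}.$$
*For all $G$, $p$, group means and $\lambda>0$,*
$$P(\hat A=A)\le19\sqrt{\frac{\tau N^3}{s^2\log s}}+s^{-1/4}+2e^{-N/2}.$$

**Theorem 3.** *There are absolute constants $C_1$ and $C$ with the following property. If $\Sigma_W=I$ and $s\ge C_1N(1+\delta^2)$, then for all $G$, $p$ and $\lambda>0$,*
$$\mathbb E|A\setminus\hat A|\ge\frac{s}{(\log s)^{C}}\exp\left(-C\,\frac{NG}{s}\right).$$

Together, the theorems determine the capacity of MGSDA under the expected Hamming loss, the criterion for exact recovery used by Butucea et al. (2018). Put
$$s^*=\min\left\{\frac{NG}{\log N},\ \frac{N^{3/2}}{\sqrt{\log N}}\right\}.$$

**Corollary 1.** *Fix $\delta_0\ge1$ and $\beta\ge1$. Suppose that $\Sigma_W=I$, $N\to\infty$, $s/N\to\infty$, $N\ge C_0G$ and $s\le p\le s^\beta$. There are constants $c_2,C_2$, depending only on $\delta_0$ and $\beta$, such that:*

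1. *If $s\le c_2s^*$, then $\mathbb E|\hat A\triangle A|\to0$ for some means with $\delta=\delta_0$ and some $\lambda$.*
2. *If $s\ge C_2s^*$, then $\liminf\mathbb E|\hat A\triangle A|\ge1/2$ for all means with $\delta\le\delta_0$ and all $\lambda$.*

When there are enough groups, the limit is also of exact order for the probability of correct selection.

**Corollary 2.** *Let $N\to\infty$.*

1. *Let $\Sigma_W=I$, $\sqrt{N\log N}\le G\le N/C_0$ and $s\ge C_0N$. If $s^2\log s\le cN^3$ and $\log p\le cG$ for a small enough constant $c$, then $P(\hat A=A)\to1$ for some means with $\tau=2$ and some $\lambda$.*
2. *If $\tau$ is bounded and $s^2\log s/N^3\to\infty$, then $P(\hat A=A)\to0$ for every choice of $G$, $p$ and $\lambda$.*

The bound on $\tau$ cannot be dropped. With $G=\lfloor N/C_0\rfloor$, $\delta_0=\sqrt N$ and $\log p=o(N)$, Theorem 1 gives exact selection for $s$ of order $N^2/\log N$. By Proposition 2, no parameters allow $s>N^2/2$.

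## 4 Discussion

Earlier selection guarantees for MGSDA become more demanding as groups are added. In our example, additional groups make it possible to recover far more variables than there are observations. For bounded means and identity covariance, the capacity grows linearly in $G$ once $G\gg\log N$. It stops growing when $G$ reaches order $\sqrt{N\log N}$.

The lower bounds concern the estimator (2) and are not information-theoretic. If $\Sigma_W=I$ is known, thresholding $\|d_j\|_2$ is not subject to them. They arise because the selected features share a total leverage $\sum_j\ell_j$ of at most $N$.

Three questions remain open. Theorem 3 bounds an expectation, so for $\log N\ll G\ll\sqrt{N\log N}$ we locate the threshold for $P(\hat A=A)\to1$ only to within a factor of $\log N$. The lower bounds do not cover a tuning parameter chosen from the same data. Finally, we have not determined the sharp constants.

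## Appendix A

We use the following standard facts. For (F1)–(F4), see Vershynin (2018) and Davidson and Szarek (2001).

**(F1)** A 1-Lipschitz function of a standard normal vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. For a uniform unit vector in $\mathbb R^k$, the bound is $2e^{-ckt^2}$. The singular values of a standard normal $k\times l$ matrix, $k\le l$, lie within $\sqrt k+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$.

**(F2)** For $l\ge k$ independent uniform unit vectors $e_i\in\mathbb R^k$, we have $\|(k/l)\sum_i e_ie_i^t-I\|_2\le C\sqrt{k/l}$ with probability at least $1-2e^{-k}$.

**(F3)** For standard normal $w$ and a square matrix $S$, the Hanson–Wright inequality gives
$$P(|w^tSw-\operatorname{Tr}S|>t)\le2\exp\{-c\min(t^2/\|S\|_F^2,\ t/\|S\|_2)\}.$$

**(F4)** Consider $s$ independent points and a class of sets of VC dimension $v$. The expected largest deviation of the number of points in a set from its mean is at most $C\sqrt{vs}$. Slabs in $\mathbb R^k$ have VC dimension at most $Ck$.

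**(F5)** A convex function of a normal vector is at most its mean with probability at least $1/2$ (Kwapień, 1994).

### Proof of Proposition 1

Put $\Theta=(E-\sum_jx_jv_j^t)/\lambda$. The matrix $V$ is optimal exactly when $\Theta^tx_j$ is a subgradient of $\|\cdot\|_2$ at $v_j$ for every $j$. With $\omega_j=\|v_j\|_2/\lambda$, this says that $v_j=\lambda\omega_j\Theta^tx_j$ and that (5) holds. Substitution gives $\lambda M\Theta=E$. These steps can be reversed.

Define
$$f(T)=\|T\|_F^2-2\langle E,T\rangle/\lambda,\qquad \mathcal L(T,\omega)=f(T)+\sum_j\omega_j(\|T^tx_j\|_2^2-1).$$
For arbitrary weights, completing the square gives
$$\mathcal L(T,\omega)=\mathcal L(\Theta,\omega)+\|T-\Theta\|_M^2.\tag{6}$$
Under (5), it follows that $\Theta$ is the unique minimizer of $f(T)$ subject to $\|T^tx_j\|_2\le1$ for all $j$. ∎

### Proof of Proposition 2

Condition on the directions $\hat x_j=x_j/\|x_j\|_2$. For $b\in(0,\infty)^p$, let $\varphi(b)$ be the minimum of $f(T)$ subject to $\|T^t\hat x_j\|_2^2\le b_j$ for all $j$. This function is finite and convex, so it is differentiable almost everywhere. By (6), any weights satisfying (5) give a subgradient $(-\omega_j\|x_j\|_2^2)_j$ of $\varphi$ at the point $(\|x_j\|_2^{-2})_j$. That point has a conditional density. Hence $\omega$ and $\hat V$ are almost surely unique.

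If $\sum_{j\in\hat A}\alpha_jx_jx_j^t\Theta=0$, then adding a small multiple of $\alpha$ to $\omega$ preserves $\Theta$ and (5). Uniqueness therefore makes the matrices $x_jx_j^t\Theta$, $j\in\hat A$, linearly independent. They lie in the space $\{T:\Theta^tT\text{ is symmetric}\}$. Since $\Theta$ has rank $K$, this space has dimension
$$(N-1)K-K(K-1)/2=(G-1)(N-G/2).\qquad∎$$

### Proof of Proposition 3

Let primes denote the quantities (4) for a second weight vector $\omega'$. Applying (6) to both weight vectors and adding gives
$$\|\Theta-\Theta'\|_M^2+\|\Theta-\Theta'\|_{M'}^2=\sum_k(\omega_k-\omega_k')(F_k'-F_k).\tag{7}$$

Let $\omega'$ solve the problem without feature $j$, and set $\omega_j'=0$. If $F_j'<0$, then $\omega'$ satisfies (5) for the full problem. Hence $\Theta=\Theta'$ and $j\notin\hat A$.

In general, (5) makes the terms with $k\ne j$ in (7) nonpositive, so $\|\Theta-\Theta'\|_M^2\le\omega_jF_j'$. Put $\varepsilon=\|u_j'-u_j\|_2$. Then $F_j'\le2\varepsilon+\varepsilon^2$, and (1) gives $\varepsilon^2\le\ell_j(2\varepsilon+\varepsilon^2)$. We have $\ell_j<1$ because $M\succ\omega_jx_jx_j^t$. Thus $\varepsilon\le2\ell_j/(1-\ell_j)$, and both displayed bounds follow. Finally, $\sum_j\ell_j=\operatorname{Tr}(I-M^{-1})\le N$. ∎

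### Auxiliary lemmas for Theorem 1

We first confine the weights on $A$ to an interval, and then show that neither end of the interval is binding.

Let $\theta$ be a small absolute constant, and set
$$a^2=\delta_0^2+\frac KN,\qquad h=\frac{\theta n}{s},\qquad L=\frac{hsa^2}{K},\qquad \lambda=\frac a{1+L},\qquad H=\operatorname{diag}((1+L)I_K,\ I_n).$$
In this part, constants in norm bounds and in $O(\cdot)$ do not depend on $\theta$. Constants in probability bounds may depend on it. We may assume
$$\max\left\{\frac Kn,\ \frac ns,\ \frac{s}{nK}\right\}\le\theta^2.\tag{8}$$
The first two inequalities hold for large $C_0$. If the third fails, Theorem 1 is trivial for large $C$. From (8) we obtain $h\le\theta^3$, $K/s\le\theta h$, $a^2/L\le\theta$ and $L\ge1$.

Write $d_j=ab_j$ and $b_j=\rho_je_j$, where $\|e_j\|_2=1$. In both parts of the theorem, $d_j$ is spherically symmetric for $j\in A$. We condition on the radii and suppose that
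$$\max_{j\in A}|\rho_j^2-1|\le\theta h.\tag{9}$$
The $e_j$ are then uniform unit vectors, the $z_j$ are $\mathcal N(0,I_n/n)$, and all of them are independent. Call an event *likely* if it fails with probability at most $Cs\exp(-cnK/s)$. Note that $nK/s\le K\le n$.

Let $\mathcal I$ be $A$, or $A$ with one index removed. The *constrained weights on $\mathcal I$* maximize the concave function $\min_T\mathcal L(T,\omega)$ over $\omega\in[h/25,25h]^{\mathcal I}$, with all other weights equal to zero. If there are several maximizers, we take the one of least norm. The partial derivatives of this function are the $F_k$. Hence, for $k\in\mathcal I$,
$$F_k>0\ \Rightarrow\ \omega_k=25h,\qquad F_k<0\ \Rightarrow\ \omega_k=h/25.\tag{10}$$
We partition matrices into blocks of sizes $K$ and $n$, indexed by 1 and 2. The matrix $\Gamma=a\Theta_1=(1+L)E^tM^{-1}E$ is symmetric.

**Lemma 1.** *On a likely event, the constrained weights on $\mathcal I$ satisfy*
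$$M\succeq H/50,\qquad\|M_{22}\|_2\le2,\qquad\|\Gamma\|_2\le50,\qquad\|\Theta_2\|_2^2\le Cn/K,\tag{11}$$
$$\|\Gamma-I\|_F^2\le C\theta hK,\qquad\|\Theta_2\|_F^2\le C\theta hn,\qquad K^{-1}\operatorname{Tr}\Gamma^2=1+2h+O(\sqrt\theta\,h).\tag{12}$$

*Proof.* All sums are over $\mathcal I$. Let $Z$ have columns $z_k$, and put $\Phi=(K/s)\sum b_kb_k^t$ and $J=\sum z_kb_k^t$. Given the $b_k$, the rows of $J$ are independent $\mathcal N(0,s\Phi/(nK))$. By (F1)–(F3) and (9), it is likely that
$$\|\Phi-I\|_2\le C\sqrt{\theta h},\qquad\|Z\|_2^2\le\frac{9s}n,\qquad\|J\|_2^2\le \frac{Cs}K,\qquad\|J\|_F^2=s(1+O(\theta)).\tag{13}$$

**Spectral bounds.** Let $M_0$ and $\Theta^0$ correspond to the constant weights $h$ on $\mathcal I$. Then
$$M_0=\begin{pmatrix}I+L\Phi&haJ^t\\ haJ&I+hZZ^t\end{pmatrix}.$$
By (13), the diagonal blocks of $H^{-1/2}M_0H^{-1/2}$ are at least $(1-C\sqrt{\theta h})I$. Its off-diagonal block has norm at most $C\sqrt h$. Thus $M_0\succeq H/2$ and $M\succeq M_0/25\succeq H/50$, which gives $\|\Gamma\|_2\le50$. Also $\|M_{22}\|_2\le1+225\theta\le2$.

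The lower block of $M\Theta=E/\lambda$ reads $\Theta_2=-M_{22}^{-1}(\sum\omega_kz_kb_k^t)\Gamma$. Hence
$$\|\Theta_2\|_2\le Ch\sqrt{s/n}\sqrt{s/K}=C\theta\sqrt{n/K}.$$
This proves (11).

**An approximate solution.** Define $\tilde\Theta_1=(1+h)I/a$, $\tilde\Theta_2=-hJ$ and $\tilde F_k=\|\tilde\Theta^tx_k\|_2^2-1$. Then
$$\tilde\Theta^tx_k=\{1+h(1-\|z_k\|_2^2)\}b_k-hf_k,\qquad f_k=\sum_{l\ne k}(z_l^tz_k)b_l.$$
Given $z_k$ and all the $b_l$, the vector $f_k$ is centered normal with covariance at most $\|z_k\|_2^2\,s\Phi/(nK)$. It is therefore likely that, for every $k$,
$$\bigl|\|z_k\|_2^2-1\bigr|\le\theta,\qquad\|f_k\|_2^2\le Cs/n,\qquad|b_k^tf_k|\le\theta.$$
Since $h^2s/n=\theta h$, these bounds and (9) give $\max_k|\tilde F_k|\le C\theta h$.

The two blocks of $M_0\tilde\Theta-E/\lambda$ are
$$a^{-1}\{h(1+L)I+(1+h)L(\Phi-I)-h^2a^2J^tJ\}\qquad\text{and}\qquad h^2(I-ZZ^t)J.$$
By (13), the first has spectral norm at most $C(1+L)\sqrt{\theta h}/a$. The second has squared Frobenius norm at most $C\theta^2h^2s$. Using $M_0\succeq H/2$ and $KL/a^2=hs$, we obtain
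$$\|\tilde\Theta-\Theta^0\|_{M_0}^2=\|M_0\tilde\Theta-E/\lambda\|_{M_0^{-1}}^2\le C\theta h^2s.$$

**Comparison with the constrained solution.** By (10), $(\omega_k-h)F_k\ge h|F_k|/2$. Expand both sides of $\mathcal L(\Theta,\omega)\le\mathcal L(\tilde\Theta,\omega)$ using (6) at the constant weights. This gives
$$\|\Theta-\Theta^0\|_{M_0}^2+\frac h2\sum|F_k|\le\|\tilde\Theta-\Theta^0\|_{M_0}^2+24h\sum|\tilde F_k|\le C\theta h^2s.$$
Consequently,
$$\|\Gamma-I\|_F^2\le C\theta hK,\qquad\|\Theta_2+hJ\|_F^2\le C\theta h^2s,\qquad\sum|F_k|\le C\theta hs.\tag{14}$$
In particular, $\|\Theta_2\|_F^2\le Ch^2s=C\theta hn$.

**The trace.** Since $u_k=\Gamma b_k+\Theta_2^tz_k$,
$$\frac1s\sum\|u_k\|_2^2=\frac1K\operatorname{Tr}(\Gamma^2\Phi)+\frac2s\langle\Theta_2,J\Gamma\rangle+\frac1s\|Z^t\Theta_2\|_F^2.$$
By (13) and (14), the left side is $1+O(\theta h)$ and the last term is $O(\theta h)$. The same bounds give
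$$\langle\Theta_2,J\Gamma\rangle=-h\|J\|_F^2+\langle\Theta_2+hJ,J\rangle+\langle\Theta_2,J(\Gamma-I)\rangle=-hs+O(\sqrt\theta\,hs).$$
Finally, $K^{-1}\operatorname{Tr}(\Phi-I)=O(\theta h)$ by (9), and
$$\bigl|\operatorname{Tr}\{(\Gamma^2-I)(\Phi-I)\}\bigr|\le\|\Gamma-I\|_F\|\Gamma+I\|_F\|\Phi-I\|_2\le C\theta hK.$$
Combining these estimates proves the last claim in (12). ∎

**Lemma 2.** *Fix $j\in A$, and let primes refer to the constrained weights on $A\setminus\{j\}$. Let $\mathcal V$ be the span of the matrices $z_k(u_k')^t$, $k\in A\setminus\{j\}$. On a likely event, $h\le F_j'\le3h$, and the Frobenius distance from $z_j(u_j')^t$ to $\mathcal V$ is at least $1/2$.*

*Proof.* Condition on the other features, and assume that (11) and (12) hold for them. In this proof we omit the primes on $\Gamma$ and $\Theta_2$. We have
$$\|u_j'\|_2^2=\rho_j^2e_j^t\Gamma^2e_j+2\rho_jz_j^t\Theta_2\Gamma e_j+\|\Theta_2^tz_j\|_2^2.$$
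By (9) and (12), its conditional mean is $1+2h+O(\sqrt\theta\,h)$.

Write $e_j=w/\|w\|_2$ and $z_j=w'/\sqrt n$, with $w$ and $w'$ independent and standard normal. It is likely that $\|w\|_2^2\ge K/2$. On that event, each of the three centered terms is at most four times, in absolute value, a centered quadratic or bilinear form in $(w,w')$. The matrices of these forms are
$$\frac{\Gamma^2-K^{-1}\operatorname{Tr}(\Gamma^2)I}{K},\qquad\frac{\Theta_2\Gamma}{\sqrt{nK}},\qquad\frac{\Theta_2\Theta_2^t}{n}.$$
Each has spectral norm at most $C/K$ and squared Frobenius norm at most $Ch/K$. By (F3), each form exceeds $h/50$ in absolute value with probability at most $2e^{-chK}$. Since $hK=\theta nK/s$, it is likely that $h\le F_j'\le3h$ and $\|\Theta_2^tz_j\|_2^2\le h$.

The function $e\mapsto\|(\Gamma-I)e\|_2$ is 51-Lipschitz and has mean square at most $C\theta h$. By (F1), it is therefore also likely that $\|u_j'-e_j\|_2\le1/8$.

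Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and put $\hat z=z_j/\|z_j\|_2$. The matrix $\hat ze_j^t$ has covariance $I/(nK)$, so
$$\mathbb E\|\Pi(\hat ze_j^t)\|_F^2\le s/(nK)\le\theta^2.$$
This norm is 1-Lipschitz in each of the two unit vectors. Applying (F1) to them in turn shows that it is at most $1/4$ on a likely event. It is also likely that $\|z_j\|_2\ge4/5$. The distance in question is then at least $\frac45(1-\frac14-\frac18)=\frac12$. ∎

### Proof of Theorem 1

Assume (9). Take the event of Lemma 1 for $\mathcal I=A$, the events of Lemma 2 for all $j\in A$, and the event $\max_{j\in A}\|z_j\|_2^2\le1+\theta$. Their intersection fails with probability at most $Cs^2e^{-cnK/s}$. Since $\min(1,x)\le\sqrt x$, this intersection is likely after a change of constants.

Let $\omega$ be the constrained weights on $A$. Fix $j\in A$ and use the notation of Lemma 2. By (10), the terms with $k\neq j$ in (7) are nonpositive. Thus
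$$\|\Theta-\Theta'\|_M^2\le\omega_j(F_j'-F_j).\tag{15}$$

**The case $F_j>0$.** Here $\omega_j=25h$. Put
$$T=M(\Theta'-\Theta)=(M-M')\Theta'=\sum_k(\omega_k-\omega_k')x_k(u_k')^t.$$
Its lower block $T_2$ belongs to $\omega_jz_j(u_j')^t+\mathcal V$, so $\|T_2\|_F\ge\omega_j/2$. By the Schur complement formula and (11),
$$\|\Theta-\Theta'\|_M^2=\operatorname{Tr}(T^tM^{-1}T)\ge\operatorname{Tr}(T_2^tM_{22}^{-1}T_2)\ge\omega_j^2/8.$$
The right side of (15) is at most $3h\omega_j$. Hence $\omega_j\le24h$, a contradiction.

**The case $F_j<0$.** Here $\omega_j=h/25$. The distance $\varepsilon=\|u_j'-u_j\|_2$ is at least $\sqrt{1+h}-1\ge h/3$, and $F_j'-F_j\le3\varepsilon$. Since $M\succeq I$ and $M\succeq H/50$, the triangle inequality gives
$$(x_j^tM^{-1}x_j)^{1/2}\le\|z_j\|_2+\left(\frac{50\|d_j\|_2^2}{1+L}\right)^{1/2}\le\sqrt{1+\theta}+10\sqrt\theta\le\sqrt2.$$
By (1) and (15), $\varepsilon\le6h/25<h/3$, again a contradiction.

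Thus $F_j=0$ and $\omega_j>0$ for every $j\in A$.

**Irrelevant features.** For $k\notin A$, assumption (E) gives $x_k=\sum_{j\in A}R_{kj}x_j+\sigma_k\Lambda w_k$. Here $\sigma_k\le1$, and $w_k$ is standard normal and independent of the features in $A$. Hence
$$\|u_k\|_2\le\kappa+\|(\Lambda\Theta)^tw_k\|_2.$$
Lemma 1 gives $\|\Lambda\Theta\|_2^2\le C/K$. For large $C_0$, it also gives
$$\|\Lambda\Theta\|_F^2\le C(K/N+N/s)\le(1-\kappa)^2/4.$$
By (F1), all of these $F_k$ are negative except with probability $pe^{-cG}$. In that case $\omega$ satisfies (5), and Propositions 1 and 2 give $\hat A=A$.

**The radii.** It remains to bound the probability that (9) fails. In part 1,
$$\|d_j\|_2^2-a^2=2N^{-1/2}\delta_j^tw+N^{-1}(\|w\|_2^2-K),\qquad w\sim\mathcal N(0,I_K).$$
By (F1) and (F3), $P(|\rho_j^2-1|>t)\le4\exp(-cN\delta_0^2t^2)$ for $t\le1$. In part 2, $K\rho_j^2$ has the $\chi_K^2$ law, and the bound is $2\exp(-cKt^2)$. Take $t=\theta h=\theta^2n/s$ and sum over $j\in A$. For part 2, note also that $N^2G/s^2\le NG/s$. ∎

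### Proof of Theorem 2

We shrink one randomly chosen feature. By Proposition 3 this usually removes it from the fit. A second-moment calculation, in the manner of Ingster and Suslina (2003), shows that the law of the data barely changes.

If $\hat A=A$, then the problem restricted to $A$ selects all of its features. We may therefore assume $p=s$. By Proposition 2, we may also assume $s\le N^2$. Put
$$\epsilon^2=\frac{\log s}{22N\tau}.$$
Since $\tau\ge1$, we have $\epsilon\le1/4$.

Write $\Sigma_W=\gamma I+(\Sigma_W-\gamma I)$. By (3), we can represent $\gamma^{-1/2}\Lambda^{-1}x_j$ as $m_j+w_j$, where the $w_j$ are independent standard normal vectors and are independent of $(m_j)_j$. Marginally,
$$m_j\sim\mathcal N\bigl(\gamma^{-1/2}\nu_j,\ \{(\Sigma_W)_{jj}/\gamma-1\}I\bigr).$$
By (F1), $P(\|m_j\|_2^2>8N\tau)\le e^{-N/2}$. Hence, by Markov's inequality, the set $A_0=\{j:\|m_j\|_2^2\le8N\tau\}$ has at least $s/2$ elements except with probability $2e^{-N/2}$. Condition on such values of the $m_j$, and call the resulting law $P_0$.

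Let $Q_j$ be the law obtained by replacing $x_j$ with $(1-\epsilon)x_j$. Let $Q$ be the average of the $Q_j$ over $A_0$. With $v=(1-\epsilon)^2$, Gaussian integration gives
$$\mathbb E_0\left(\frac{dQ_j}{dP_0}\right)^2=\{v(2-v)\}^{-(N-1)/2}\exp\left(\frac{\epsilon^2\|m_j\|_2^2}{2-v}\right)\le e^{11N\tau\epsilon^2}=\sqrt s.$$
Here we used $v(2-v)\ge1-4\epsilon^2\ge e^{-16\epsilon^2/3}$. These likelihood ratios are independent under $P_0$. Thus $dQ/dP_0$ has variance at most $2/\sqrt s$, and the total variation distance between $Q$ and $P_0$ is at most $s^{-1/4}$.

Shrinking $x_j$ does not change $\Theta^{(j)}$. If $j$ is selected after the shrinkage, Proposition 3 gives
$$1\le(1-\epsilon)\|\Theta^{(j)t}x_j\|_2\le(1-\epsilon)\frac{1+\ell_j}{1-\ell_j},$$
where $\ell_j$ is computed from the original features. Hence $\ell_j\ge\epsilon/2$, which holds for at most $2N/\epsilon$ indices. It follows that
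$$Q(\hat A=A)\le\frac{4N}{\epsilon s}=4\sqrt{22}\,\sqrt{\frac{\tau N^3}{s^2\log s}}.$$
Since $4\sqrt{22}<19$, the theorem follows. ∎

### Auxiliary lemmas for Theorem 3

Here the $\xi_j$ in (3) are independent and standard normal, and $\|\nu_j\|_2^2+N\le s$. Put $y_j=\nu_j+\xi_j$, and let $\Xi$ have columns $\xi_j$, $j\in A$. Set
$$c_0=1/200,\qquad t^2=C_3(NK/s+\log\log s).$$
We first choose $C_3$ large and then choose $C_1$ large. In particular, $t\ge1$. All indices $j$ below belong to $A$.

**Lemma 3.** *With probability at least $1/2$, the following statements hold simultaneously.*

1. $\|\Xi\|_2^2\le9s$.
2. *For every unit vector $e$, at most $s/100$ indices satisfy $|e^ty_j|\le c_0$.*
3. *For every matrix $S$, at most $s/100$ indices satisfy $-\xi_j^tS\nu_j>t(\|S\nu_j\|_2+\|S\|_2)$.*
4. *For every $S\succeq0$ of rank at most $K$, at most $s/100$ indices satisfy $\operatorname{Tr}S-\xi_j^tS\xi_j>t\|S\|_F$.*

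*Proof.* We show that each statement has probability at least $0.9$. Statement 1 follows from (F1). Statement 2 follows from (F4) and Markov's inequality, because $P(|e^ty_j|\le c_0)\le c_0$ and $s\ge C_1N$.

For statement 3, normalize $\|S\|_2=1$, and suppose that $b$ indices satisfy the inequality. For each of them, let $\alpha_j$ be the power of two with
$$1/2<\alpha_j(\|S\nu_j\|_2+1)\le1.$$
Put $\alpha_j=0$ for the other indices. Since $\|\nu_j\|_2\le\sqrt s$, there are at most $(2\log s)^s$ possible vectors $\alpha$.

Fix $\alpha$. As $S$ varies, the matrices with columns $\alpha_jS\nu_j$ form a space of dimension at most $NK$, because the $\nu_j$ lie in a $K$-dimensional space. By (F1) and a union bound, with probability $0.9$ the projection of $\Xi$ onto each such space has Frobenius norm at most $\chi=C\sqrt{NK+s\log\log s}$. On this event,
$$bt/2\le-\sum_j\alpha_j\xi_j^tS\nu_j\le\chi\sqrt b.$$
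Thus $b\le4\chi^2/t^2\le s/100$.

For statement 4, put $b=\lceil s/100\rceil\ge N$. For a set $B$ of $b$ indices, let $\sigma_1\le\dots\le\sigma_{N-1}$ be the singular values of $\Xi_B$, and define
$$\psi_B=\Bigl\{\sum_{i\le K}(\sqrt b-\sigma_i)_+^2\Bigr\}^{1/2}.$$
The vector of singular values is 1-Lipschitz in the Frobenius norm, and so is $\psi_B$. By (F1), $\mathbb E\psi_B\le C\sqrt{NK}$. A union bound over at most $2^s$ sets gives $\max_B\psi_B\le C\sqrt{NK+s}$ with probability $0.9$. If every index in $B$ satisfied the inequality, von Neumann's trace inequality would give
$$bt\|S\|_F<\langle S,\ bI-\Xi_B\Xi_B^t\rangle\le2\sqrt b\,\psi_B\|S\|_F.$$
This is impossible for large $C_3$. ∎

The next lemma says that, for most features, a modest change in the law of $y_j$ brings the mean of a quadratic form down to its observed value.

**Lemma 4.** *On the event of Lemma 3, let $S\succeq0$ be nonzero and of rank at most $K$. For all but $s/20$ indices $j$, there is a law $\mathcal N(\nu',\Omega)$ such that*
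$$\|\nu'-\nu_j\|_2^2+\|I-\Omega\|_F^2\le Ct^2,\qquad \tfrac14c_0^2I\preceq\Omega\preceq I,\qquad (\nu')^tS\nu'+\operatorname{Tr}(S\Omega)\le y_j^tSy_j.$$

*Proof.* Work in an eigenbasis of $S$, with eigenvalues $\phi_1\ge\phi_2\ge\cdots$. Put $r=\min\{K,\lceil20t^2/c_0^2\rceil\}$. Write $S=S_0+S_1$, where $S_0$ contains the first $r$ eigenvalues, and put $\phi=\|S_1\|_2$. Then
$$\operatorname{Tr}S_0\ge20t^2\phi/c_0^2,$$
since $\phi=0$ when $r=K$.

Discard the indices described in statements 3 and 4 of Lemma 3 for the matrix $S_1$. Also discard those that violate either of the inequalities
$$\sum_{i\le r}\xi_{ji}^2\le900r,\qquad\sum_{i\le r}\phi_i\min(y_{ji}^2,1)\ge\tfrac12c_0^2\operatorname{Tr}S_0.$$
By statements 1 and 2 and Markov's inequality, these two conditions remove at most $s/100$ and $s/50$ indices. At most $s/20$ indices are discarded in total. Fix a remaining index $j$.

On the first $r$ coordinates, take $\nu_i'=\operatorname{sign}(y_{ji})(|y_{ji}|-1)_+$ and $\Omega=\frac14c_0^2I$. Since $(|y|-1)_+^2\le y^2-\min(y^2,1)$,
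$$(\nu')^tS_0\nu'+\operatorname{Tr}(S_0\Omega)\le y_j^tS_0y_j-\tfrac14c_0^2\operatorname{Tr}S_0\le y_j^tS_0y_j-5t^2\phi.$$

Let the other coordinates be independent of the first $r$, and on them take
$$\nu'=\nu_j-t\frac{S_1\nu_j}{\|S_1\nu_j\|_2},\qquad\Omega=I-\frac{tS_1}{\|S_1\|_F+2t\phi},$$
with $0/0$ read as zero. Then
$$(\nu')^tS_1\nu'+\operatorname{Tr}(S_1\Omega)\le\nu_j^tS_1\nu_j-2t\|S_1\nu_j\|_2+\operatorname{Tr}S_1-t\|S_1\|_F+3t^2\phi.$$
Because $j$ was not discarded, the right side is at most
$$y_j^tS_1y_j+2t\phi+3t^2\phi\le y_j^tS_1y_j+5t^2\phi.$$
Adding the bounds for $S_0$ and $S_1$ proves the last claim. The other claims follow from the definitions and $r\le Ct^2$. ∎

### Proof of Theorem 3

Let $q_j$ be the probability that $\|(\Lambda\Theta^{(j)})^ty\|_2<1$, where $y\sim\mathcal N(\nu_j,I)$ and $\Theta^{(j)}$ is held fixed. Since $x_j$ is independent of $\Theta^{(j)}$, Proposition 3 gives
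$$\mathbb E|A\setminus\hat A|\ge\mathbb E\sum_{j\in A}q_j.\tag{16}$$
Fix data in the event of Lemma 3, and let $\omega$ satisfy (5). Apply Lemma 4 to $S=\Lambda\Theta\Theta^t\Lambda$. By (5), $y_j^tSy_j\le1$ for every $j$.

**Removing one feature.** Let $\bar\omega$ be a median of the weights on $A$. Put $A_1=\{j\in A:\omega_j\le\bar\omega\}$ and $\tilde M=\Lambda^{-1}M\Lambda^{-1}$. At least $s/2$ weights on $A$ are at least $\bar\omega$, so statement 2 of Lemma 3 gives $\tilde M\succeq c\bar\omega sI$. Statement 1 then gives
$$\sum_{j\in A_1}\omega_j\nu_j\nu_j^t\preceq2\tilde M+18\bar\omega sI\preceq C\tilde M.$$
The left side has rank at most $K$. Therefore
$$\sum_{j\in A_1}\omega_j\nu_j^t\tilde M^{-1}\nu_j\le CK.$$

Recall that $|A_1|\ge s/2$ and $\sum_j\ell_j\le N$. By Markov's inequality, at least $s/2-s/20-s/10-s/10=s/4$ indices in $A_1$ satisfy the conclusion of Lemma 4 together with
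$$\ell_j\le10N/s\le1/2,\qquad\omega_j\nu_j^t\tilde M^{-1}\nu_j\le CK/s.$$
Fix such an index, and put $T_j=\Lambda(\Theta^{(j)}-\Theta)$. Proposition 3 gives $\|T_j\|_{\tilde M}^2\le16\omega_j\ell_j$. By (1) and the lower bound on $\tilde M$,
$$\|T_j^t\nu_j\|_2^2\le CNK/s^2,\qquad\|T_j\|_F^2\le CN/s^2.$$
These bounds also hold if $\bar\omega=0$, since then $T_j=0$.

**Change of measure.** Let $y'$ have the law given by Lemma 4. The last two bounds imply
$$\mathbb E\|T_j^ty'\|_2^2\le C(NK+Nt^2)/s^2\le\eta^2,\qquad\text{where }\eta^2=Ct^2/s.$$
For large $C_1$ we have $\eta\le1$. By (F5), $(y')^tSy'\le1$ with probability at least $1/2$. By Markov's inequality, $\|T_j^ty'\|_2<2\eta$ with probability at least $3/4$. Hence the law $Q$ of $y'/(1+2\eta)$ gives probability at least $1/4$ to the event that defines $q_j$.

The covariance of $Q$ has eigenvalues in $[c_0^2/36,1]$. The formula for the Kullback–Leibler divergence between normal laws therefore gives
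$$\mathrm{KL}\bigl(Q\,\|\,\mathcal N(\nu_j,I)\bigr)\le C\left\{\|\nu'-\nu_j\|_2^2+\|I-\Omega\|_F^2+\eta^2(\|\nu_j\|_2^2+N)\right\}\le Ct^2.$$
By the data-processing inequality, this divergence is at least $\frac14\log(1/q_j)-\log2$. Thus $q_j\ge e^{-Ct^2}$.

With probability at least $1/2$, this holds for at least $s/4$ indices. By (16), $\mathbb E|A\setminus\hat A|\ge(s/8)e^{-Ct^2}$, which is the claimed bound after a change of constant. ∎

### Proof of Corollary 1

For part 1, use the fixed means from part 1 of Theorem 1 and the bound $\mathbb E|\hat A\triangle A|\le p\,P(\hat A\ne A)$. For $c_2\le1$ we have $p\le N^{2\beta}$. Each of $G$, $NG/s$ and $N^3\delta_0^2/s^2$ is eventually at least $(\log N)/c_2$. A small $c_2$ gives the claim.

For part 2, each $N$ falls into one of two cases. If $s\ge C_2N^{3/2}/\sqrt{\log N}$, then Theorem 2 gives
$$P(\hat A=A)\le19\sqrt{1+\delta_0^2}\,/C_2+o(1).$$
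Otherwise $NG/s\le(\log N)/C_2$. For large $C_2$, Theorem 3 then gives $\mathbb E|A\setminus\hat A|\ge\sqrt s\,(\log s)^{-C}$, which diverges. ∎

### Proof of Corollary 2

In part 1, $\log s\le2\log N$ for large $N$. Hence $N^3/s^2\ge(\log s)/c$ and $NG/s\ge(\log s)/\sqrt{2c}$. Apply part 1 of Theorem 1 with $\kappa=0$ and $\delta_0=1$. Part 2 follows from Theorem 2. ∎
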